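# Online Bipartite Ranking with Bounded Cumulative Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Khardon, Pechyony and Jones showed that a perceptron for bipartite ranking has bounded cumulative loss on any stream of radius $R$ that is separable with margin $\gamma$. We determine how far a guarantee of this kind can be improved for the risk on i.i.d. data. The margin turns out to be unnecessary. For every class of scoring functions, we construct an online learner whose misranking risk on separable data, summed over all time, is at most a constant times the VC dimension of the level sets of the class, and we prove a matching lower bound. In classification, the corresponding sum can diverge logarithmically. Against linear scoring functions in $\mathbb R^d$ with best risk $\mathcal R^*$, we obtain the minimax optimal cumulative risk $(\sqrt{n\mathcal R^*}+O(\sqrt d))^2$. Finally, we show that the improvement requires nonlinear hypotheses. With $B=4R^2/\gamma^2$, the optimal total risk is $\Theta(\min\{d,B\})$ for arbitrary learners and $\Theta(d\ln(1+B/d))$ for learners that output linear functions.

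## 1. Introduction

In bipartite ranking, examples $z_t=(x_t,y_t)\in\mathcal X\times\{-1,+1\}$ are drawn independently from an unknown distribution $\mathcal D$, and the aim is to place positive instances above negative ones. A *ranking rule* is a function $h:\mathcal X\times\mathcal X\to\mathbb R$, where $h(x,x')>0$ means that $x$ is placed above $x'$. Its pairwise loss and its risk are
$$
\ell(h,z,z')=\mathbb I[(y-y')h(x,x')<0]+\tfrac12\,\mathbb I[y\ne y',\ h(x,x')=0],\qquad \mathcal R(h)=\mathbb E_{z,z'}\,\ell(h,z,z').
$$
We identify a *scoring function* $f:\mathcal X\to\mathbb R$ with the rule $f(x)-f(x')$. Its risk is $\mathbb P(y\neq y')$ times one minus its area under the ROC curve. For a class $\mathcal F$ of scoring functions, let $\mathcal R^*=\inf_{f\in\mathcal F}\mathcal R(f)$. We call $\mathcal D$ *separable* if $\mathcal R^*=0$.

The batch version of this problem has a long history. Agarwal et al. (2005) proved uniform convergence bounds, Clémençon et al. (2008) obtained fast rates using $U$-statistics, and Ailon and Mohri (2008) reduced ranking to the classification of pairs.

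This paper concerns *online* learners, which output a rule $h_t$ after seeing $z_1,\dots,z_t$. We measure the whole ensemble by its *cumulative risk*
$$
S_n=\sum_{t=0}^{n-1}\mathcal R(h_t),\qquad n\le\infty .
$$
Wang et al. (2013) bounded the average risk of the later hypotheses in terms of the statistics $M_t$, where $M_t$ is the average loss of $h_{t-1}$ on the pairs $(z_t,z_j)$, $j<t$. For a perceptron-like algorithm with a clipped hinge loss, they also proved
$$
\sum_t M_t\le\Big(\sqrt{M^*/\gamma}+\sqrt{(4R^2+2)/\gamma^2}\Big)^2. \tag{1}
$$
Here $\|x_t\|\le R$, and $M^*$ is the cumulative hinge loss at margin $\gamma$ of any unit vector. On data that are separable with margin $\gamma$, this bound does not depend on $n$. Its counterpart for the risk, $\mathbb ES_\infty\le 8R^2/\gamma^2$, follows by running the ordinary perceptron on disjoint pairs. Kar et al. (2013) later sharpened the conversion from $M_t$ to risk, and Yang et al. (2021) obtained excess risk $O(n^{-1/2})$ for convex losses with a buffer of size one.

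Without a margin, the best bounds we know of come from applying an optimal classifier to disjoint pairs. For linear scoring functions in $\mathbb R^d$, the one-inclusion algorithm of Haussler et al. (1994) gives $\mathbb ES_n=O(d\log n)$ in the separable case. The recent optimal agnostic learner of Mathiasen et al. (2026) gives
$$
\mathbb ES_n\le n\mathcal R^*+O\big(\sqrt{dn\mathcal R^*}+d\log n\big). \tag{2}
$$
In classification the logarithm is unavoidable, even for thresholds on the line (Antos and Lugosi, 1998). Mistake bounds that do not grow with $n$ normally rest on a margin, or more generally on a finite Littlestone dimension (Littlestone, 1988). It is therefore natural to ask whether a constant bound such as (1) needs an assumption of this kind.

We show that it does not. Let $\mathrm{vc}(\mathcal F)$ be the VC dimension of the level sets $\{x:f(x)>b\}$, $f\in\mathcal F$, $b\in\mathbb R$. Our main result is that, for every class with $\mathrm{vc}(\mathcal F)\ge2$,
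$$
\inf_{\text{learners}}\ \sup_{\mathcal D\text{ separable}}\ \mathbb E\sum_{t=0}^\infty\mathcal R(h_t)=\Theta(\mathrm{vc}(\mathcal F)).
$$
The upper bound also holds with high probability, and it tolerates noise. We give two applications to linear scoring functions.

1. We construct a learner with $\mathbb ES_n\le(\sqrt{n\mathcal R^*}+C\sqrt d)^2$ for every distribution and every $n$. This has the shape of (1), with the misranking loss in place of the hinge loss and the dimension in place of the margin term. It removes the logarithm from (2) and is minimax optimal up to the constant $C$.
2. We find the optimal total risk under a margin assumption, both for arbitrary learners and for learners that output linear functions, as the ranking algorithms of Wang et al. do. The perceptron's order $R^2/\gamma^2$ is optimal exactly when $d=\Omega(R^2/\gamma^2)$. In any fixed dimension $d\ge2$, no linear learner has total risk that stays bounded as $\gamma\to0$.

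Section 2 states the main technical theorem, and Section 3 proves it. Section 4 uses model selection to bring the coefficient of $\mathcal R^*$ down to one. Section 5 gives the lower bounds for arbitrary learners, Section 6 treats margins and linear learners, and Section 7 concludes. Three auxiliary proofs are in the appendices.

## 2. Main Technical Result

For a random variable $\xi$, write $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. The letter $C$ denotes an absolute constant that may change from line to line. As usual, we assume that the suprema and the algorithms below are measurable.

**Theorem 1.** *Let $D\ge\max\{1,\mathrm{vc}(\mathcal F)\}$ be an integer. There is a deterministic online learner, depending only on $\mathcal F$ and $D$, that outputs scoring functions $f_0,f_1,\dots$ such that for every distribution and every finite $n$,*
$$
\|S_n\|_D\le C\,(D+n\mathcal R^*).
$$
*In particular, $\mathbb ES_n\le C(D+n\mathcal R^*)$, and $S_n\le eC(D+n\mathcal R^*)$ with probability at least $1-e^{-D}$. If $\mathcal R^*=0$, the same bounds hold for $S_\infty$, without the term $n\mathcal R^*$.*

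Three remarks put the theorem in context.

**Remark 2.** Taking $D=\mathrm{vc}(\mathcal F)+\lceil\ln(1/\delta)\rceil$ gives $S_\infty=O(\mathrm{vc}(\mathcal F)+\ln(e/\delta))$ with probability $1-\delta$ on separable data. No compactness or Lipschitz assumption is needed. The functions $f_t$ take integer values, so their clipped hinge loss is at most twice their misranking loss. The theorem therefore also bounds their risk under the loss used in (1).

**Remark 3.** The theorem cannot be obtained by summing worst-case bounds for single rounds. Fix $t\ge1$, put the uniform distribution on $N=4t$ points of a circle, and make one random point positive. These data are linearly separable. Any two given points are both absent from the sample with probability at least $1/2$, and the learner then cannot tell which of them might be the positive one. Hence
$$\mathbb E\mathcal R(h_t)\ge \frac{N(N-1)}{2N^3}\ge\frac1{16t}.$$
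These bounds have a divergent sum. The theorem says that no single distribution can be this hard at many time scales.

**Remark 4.** Once nonlinear hypotheses are allowed, it is the risk that must be bounded, because the statistic $M_t$ loses its meaning. A learner that gives past instances their labels as scores, and gives every other instance the score $0$, has $M_t=0$ on all separable data without learning anything. Accordingly, our results concern i.i.d. data, whereas (1) holds for every sequence.

## 3. Proof of the Main Technical Result

We build a sequence of classifiers that may abstain. The classifier at level $i$ abstains with probability $O(2^{-i})$. On separable data it makes only $O(iD)$ mistakes over all time. An instance is scored by the first level that does not abstain on it, with later levels giving scores closer to zero. A pair can then be put in the wrong order only if some level $i$ errs on one member while level $i-1$ abstains on the other. The total risk is therefore of order $\sum_i iD\,2^{-i}=O(D)$.

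Each level adapts the Weighted Majority algorithm (Littlestone and Warmuth, 1994). The principle of predicting only when a mistake would reduce a combinatorial potential comes from the work on abstention of Goel et al. (2023), which builds on Hanneke (2012). Edelman and Goel (2026) and Yu and Blanchard (2026) develop that work for unknown marginal distributions. Our potential is a weighted count of the patterns on a fixed sample. We telescope it over the sample to control abstentions, and over time to control mistakes.

We will use the following standard fact, proved in Appendix A.

**Lemma 5.** *Let $\xi_1,\dots,\xi_n\in[0,1]$ be adapted to a filtration, and let $\mu_s$ be the conditional mean of $\xi_s$ given the past. For every integer $p\ge1$,*
$$
\Big\|\sum_s\mu_s\Big\|_p\le2\Big\|\sum_s\xi_s\Big\|_p+2p,\qquad \Big\|\sum_s\xi_s\Big\|_p\le2\Big\|\sum_s\mu_s\Big\|_p+p .
$$

### Step 1: A Classifier That May Abstain

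For $g:\mathcal X\to\{-1,0,1\}$, define the error and abstention probabilities on a fresh example by
$$
\mathrm{er}(g)=\mathbb P(g(x)=-y),\qquad \mathrm{ab}(g)=\mathbb P(g(x)=0).
$$
Let $\mathcal G$ consist of all functions $\psi\circ f$ with $f\in\mathcal F$ and $\psi:\mathbb R\to\{-1,0,1\}$ nondecreasing. On a finite set, such a function is determined by the traces of two level sets. For $i\ge1$, put $m_i=3^iD$. By Sauer's lemma, $\mathcal G$ has at most $N_i=(2e3^i)^{2D}$ patterns on any $2m_i$ points. Note that
$$
\ln N_i\le6iD. \tag{3}
$$

> **Algorithm 1: the classifier at level $i$.** Write $m=m_i$.
>
> 1. *Filter.* Read $m$ examples. Let $\mathcal G_i$ be the set of $g\in\mathcal G$ that abstain on at most $2^{-i}m$ of them. This set contains the constants $\pm1$.
> 2. *Anchors.* Read $m$ more examples and keep their instances $a_1,\dots,a_m$. For $0\le j\le m$, partition $\mathcal G_i$ into *$j$-cells* according to the values at $a_1,\dots,a_j$.
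> 3. *Training.* All later examples are training examples. After $s\ge0$ of them, let $L_s(g)$ count those with $g(x)=-y$. The *leaders* of a cell are the minimizers of $L_s$ in that cell. The *weight* of the cell is $2^{-L_s(g)}$, where $g$ is any leader. Let $W_{j,s}$ be the total weight of the $j$-cells. The *share* of a $j$-cell is its weight divided by $W_{j,s}$.
> 4. *Prediction.* A cell *votes* $y\in\{-1,+1\}$ at $x$ if all its leaders take the value $y$ at $x$. Let $\pi^y_{j,s}(x)$ be the total share of the $j$-cells that vote $y$, and let $\pi^y_s=\frac1m\sum_{j=0}^{m-1}\pi^y_{j,s}$. Set $\hat g_{i,s}(x)=+1$ if $\pi^{+1}_s(x)\ge1/3$. Otherwise set it to $-1$ if $\pi^{-1}_s(x)\ge1/3$, and to $0$ in the remaining case.

### Step 2: Bounding the Abstention Probability

**Lemma 6.** *For all $i\ge1$ and $s\ge0$, we have $\|\mathrm{ab}(\hat g_{i,s})\|_D\le174\cdot2^{-i}$.*

**Proof.** Fix $i$ and $s$, and write $m=m_i$. Say that $x$ *splits* a cell if two of its leaders differ at $x$. Let $\sigma_j(x)$ be the total share of the $j$-cells split by $x$, and let $A=\sup_{g\in\mathcal G_i}\mathrm{ab}(g)$.

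If $\hat g_{i,s}(x)=0$, then the share of the cells that do not vote at $x$, averaged over $j$, exceeds $1/3$. A cell that does not vote is either split by $x$ or has all its leaders abstaining at $x$. For each cell, the second event has probability at most $A$. Markov's inequality gives
$$
\mathrm{ab}(\hat g_{i,s})\le3A+\frac3m\sum_{j=0}^{m-1}\mathbb E_x\sigma_j(x). \tag{4}
$$

Every $j$-cell contains a $(j+1)$-cell of the same weight. It contains at least two such cells if $a_{j+1}$ splits it. Hence
$$
W_{j+1,s}\ge W_{j,s}\big(1+\sigma_j(a_{j+1})\big)\ge W_{j,s}\,2^{\sigma_j(a_{j+1})}.
$$
No cell weighs more than the single $0$-cell, so $W_{m,s}\le N_iW_{0,s}$. Therefore $\sum_j\sigma_j(a_{j+1})\le\log_2N_i$.

The function $\sigma_j$ is determined by the filter, the training examples and $a_1,\dots,a_j$. The anchor $a_{j+1}$ is independent of all of these. By Lemma 5 and (3),
$$
\Big\|\sum_{j}\mathbb E_x\sigma_j(x)\Big\|_D\le2\log_2N_i+2D\le20iD. \tag{5}
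$$

To bound $A$, we use the relative deviation inequality of Vapnik and Chervonenkis (see Anthony and Shawe-Taylor, 1993). It states that if a family of sets has at most $N$ traces on any $2m$ points, and $P_m$ is the empirical measure of $m$ independent draws from $P$, then
$$
\mathbb P\Big(\exists E:\ P(E)-P_m(E)>\epsilon\sqrt{P(E)}\Big)\le4Ne^{-m\epsilon^2/4}.
$$
Outside this event, $P(E)\le2P_m(E)+\epsilon^2$ for every $E$ in the family. Applying this to the sets $\{g=0\}$ and the filter sample gives, for all $u\ge0$,
$$
\mathbb P\big(A>2^{1-i}+4(\ln(4N_i)+u)/m\big)\le e^{-u}.
$$
A standard exponential variable has $L^D$ norm at most $D$, so $\|A\|_D\le2^{1-i}+36i3^{-i}$. Substituting this and (5) into (4), and using $i3^{-i}\le2^{-i}$, proves the lemma. ∎

### Step 3: Bounding the Cumulative Error

We first show that a good scoring function yields good abstaining classifiers at every abstention rate. The next lemma rests on the rank-sum formula of Mann and Whitney (1947) and is proved in Appendix B.

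**Lemma 7.** *For each $f\in\mathcal F$, there is a random variable $r\in[0,1]$ with $\mathbb Er=\mathcal R(f)/2$ that has the following property. For every $\epsilon>0$, some fixed $g_\epsilon\in\mathcal G$ satisfies $\mathrm{ab}(g_\epsilon)\le6\epsilon$ and $\mathrm{er}(g_\epsilon)\le3\,\mathbb P(r>\epsilon)$.*

**Lemma 8.** *Let $E_i=\sum_{s=0}^{n-1}\mathrm{er}(\hat g_{i,s})$. Then $\sum_{i\ge1}2^{-i}\|E_i\|_D\le C(D+n\mathcal R^*)$.*

**Proof.** Fix $i$, and let $\Phi_s=\frac1m\sum_{j=0}^{m-1}\ln W_{j,s}$, where $m=m_i$. Suppose that training example $s+1$ is $(x,y)$. If a cell votes $-y$ at $x$, its smallest mistake count rises by exactly one. Otherwise some leader makes no mistake, and the smallest count is unchanged. Thus
$$
W_{j,s+1}=W_{j,s}\big(1-\tfrac12\pi^{-y}_{j,s}(x)\big),\qquad\text{and so}\qquad \Phi_{s+1}\le\Phi_s-\tfrac12\pi_s^{-y}(x).
$$
The potential never increases, and it falls by at least $1/6$ whenever $\hat g_{i,s}(x)=-y$. Moreover, $\Phi_0\le\ln N_i$, and $\Phi_n\ge-L_n(g)$ for every $g\in\mathcal G_i$. So level $i$ makes at most $36iD+6L_n(g)$ mistakes on the first $n$ training examples.

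Let $g_i^*\in\mathcal G_i$ depend only on the filter. Apply the first inequality of Lemma 5 to the mistakes of level $i$, and the second to the mistakes of $g_i^*$. This gives
$$
\|E_i\|_D\le 72iD+12\|L_n(g_i^*)\|_D+2D\le86iD+24n\,\|\mathrm{er}(g_i^*)\|_D. \tag{6}
$$

It remains to choose $g_i^*$. Fix $f\in\mathcal F$, and take $r$ and $g_\epsilon$ from Lemma 7, with $r$ independent of the data. Let $\epsilon_i$ be the largest $\epsilon\in\{1,\frac12,\frac14,\dots\}$ with $g_\epsilon\in\mathcal G_i$, and let $\epsilon_i=0$ if there is none.

For $u\in(0,1]$, consider the dyadic number $\epsilon\in[u,2u)$. If $\epsilon_i<u$, then $g_\epsilon$ abstains on more than $k=2^{-i}m\ge3D/2$ filter examples, although $\mathrm{ab}(g_\epsilon)\le12u$. The Chernoff bound $\mathbb P(\mathrm{Bin}(m,p)\ge k)\le(emp/k)^k$ gives
$$
\mathbb P(\epsilon_i<u)\le\min\{1,\,33\cdot2^iu\}^{3D/2}.
$$
In particular, $\epsilon_i>0$ almost surely, and we may take $g_i^*=g_{\epsilon_i}$. Since $\mathrm{er}(g_i^*)\le3\,\mathbb E_r\mathbb I[\epsilon_i<r]$, Minkowski's integral inequality yields
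$$
\|\mathrm{er}(g_i^*)\|_D\le3\,\mathbb E_r\min\{1,\,33\cdot2^ir\}^{3/2}.
$$
For every $\lambda>0$,
$$
\sum_{i\ge1}2^{-i}\min\{1,2^i\lambda\}^{3/2}\le\sum_{i:\,2^{-i}\le\lambda}2^{-i}+\lambda\sum_{i:\,2^i\lambda<1}(2^i\lambda)^{1/2}\le6\lambda .
$$
Hence $\sum_i2^{-i}\|\mathrm{er}(g_i^*)\|_D\le594\,\mathbb Er=297\,\mathcal R(f)$. Now multiply (6) by $2^{-i}$, sum over $i$, and take the infimum over $f$. ∎

### Step 4: Combining the Levels

> **Algorithm 2: the ranking learner.** Run every odd level of Algorithm 1 on $z_1,z_3,z_5,\dots$ and every even level on $z_2,z_4,z_6,\dots$. At time $t$:
>
> 1. Let $I=I(t)$ be the number of levels $i\ge1$ with $4m_i\le t$.
> 2. For $1\le i\le I$, let $G_{i,t}=\hat g_{i,s}$ with $s=\lfloor t/2\rfloor-2m_i$. Let $G_{0,t}\equiv0$.
> 3. Output $f_t(x)=(I+1-i)\,G_{i,t}(x)$, where $i\le I$ is the first level that does not abstain at $x$. If all these levels abstain, output $f_t(x)=0$.

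Consecutive levels read disjoint examples, so they are independent. Note also that the bound of Lemma 6 holds trivially for $G_{0,t}$.

**Claim 9.** *For every $t$,*
$$
\mathcal R(f_t)\le2\sum_{i=1}^{I(t)}\mathrm{er}(G_{i,t})\,\mathrm{ab}(G_{i-1,t})+\mathbb P_x(f_t(x)=0)^2. \tag{7}
$$

**Proof.** The last term covers the pairs in which both scores are zero. Consider any other pair with positive loss, and name its members so that $y=1$, $y'=-1$ and $f_t(x)\le f_t(x')$. Let $i$ be the first level that makes a nonzero prediction on at least one member. Then $\max\{|f_t(x)|,|f_t(x')|\}=I+1-i$, so either $f_t(x')=I+1-i$ or $f_t(x)=-(I+1-i)$. In either case level $i$ errs on one member, and level $i-1$ abstains on the other. The two members are independent, so a union bound gives (7). ∎

**Proof of Theorem 1.** We sum (7) over $t<n$. Fix $i$ and condition on the examples read by level $i$. By independence, Minkowski's inequality and Lemma 6,
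$$
\Big\|\sum_{t<n:\,I(t)\ge i}\mathrm{er}(G_{i,t})\,\mathrm{ab}(G_{i-1,t})\Big\|_D\le174\cdot2^{1-i}\,\Big\|\sum_{t<n:\,I(t)\ge i}\mathrm{er}(G_{i,t})\Big\|_D\le C2^{-i}\|E_i\|_D .
$$
The last step holds because each $s$ corresponds to at most two values of $t$. By Lemma 8, these bounds sum over $i$ to at most $C(D+n\mathcal R^*)$.

When $I\ge1$, the last term of (7) is at most $\mathrm{ab}(G_{I,t})\,\mathrm{ab}(G_{I-1,t})$. By independence and Lemma 6, its $L^D$ norm is at most $C4^{-I}$. The same bound is trivial when $I=0$. At most $4m_{i+1}=12\cdot3^iD$ rounds have $I(t)=i$, so these terms contribute at most $CD\sum_{i\ge0}(3/4)^i=4CD$.

This proves the bound on $\|S_n\|_D$. The tail bound follows from Markov's inequality applied to $S_n^D$, and the case $n=\infty$ follows by monotone convergence. ∎

## 4. Model Selection

In this section $\mathcal F=\{x\mapsto\langle w,x\rangle:w\in\mathbb R^d\}$, so $\mathrm{vc}(\mathcal F)=d+1$. Theorem 1 has no logarithm, but it multiplies $\mathcal R^*$ by a constant. The bound (2) has coefficient one, but it pays for a logarithm in the rounds $t\le d/\mathcal R^*$. Selecting between the two learners online removes both defects.

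**Theorem 10.** *There is a randomized online learner, depending only on $d$, such that for every distribution on $\mathbb R^d\times\{-1,+1\}$ and every $n$,*
$$
\mathbb ES_n\le\big(\sqrt{n\mathcal R^*}+C\sqrt d\big)^2 .
$$

**Proof.** We use Theorem 2 of Mathiasen et al. (2026). For any binary class of VC dimension at most $d$, it provides a prediction rule whose leave-one-out error on every labeled sequence of length $m$ is at most
$$\hat L+120\sqrt{d\hat L/m}+7202\,d/m,$$
where $\hat L$ is the least empirical error in the class. Given $m-1$ i.i.d. examples, we obtain a classifier by inserting the test point at a uniformly random position and applying this rule. By exchangeability and Jensen's inequality, its expected error obeys the same bound with $\hat L$ replaced by the infimum of the true errors.

Split the first $2k-2$ examples into $k-1$ consecutive pairs. Keep the pairs with different labels, and label each by the label of its first member. Apply the classifier above to the class that predicts $+1$ exactly when $\langle w,x-x'\rangle>0$. This class has VC dimension at most $d$. The result is a ranking rule $b_k$ with values in $\{-1,+1\}$.

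Let $\kappa=\mathbb P(y\ne y')$, which we may assume is positive. Conditionally on $y\ne y'$, the classification errors of $b_k$ and of $w$ are $\mathcal R(b_k)/\kappa$ and $\mathcal R(w)/\kappa$. The number $M$ of retained pairs is $\mathrm{Bin}(k-1,\kappa)$, so $\mathbb E[1/(M+1)]\le1/(k\kappa)$. Therefore
$$
\mathbb E\mathcal R(b_k)\le\mathcal R^*+120\sqrt{d\mathcal R^*/k}+7202\,d/k. \tag{8}
$$

Let $f_t$ be the output of Algorithm 2 with $D=d+1\ge2$. At *stage* $k$, the combined learner chooses either $f_{2k-2}$ or $b_k$, outputs it as both $h_{2k-2}$ and $h_{2k-1}$, and records its loss on $(z_{2k-1},z_{2k})$. The stages are grouped into *epochs* $j=1,2,\dots$, each with two parts.

- In the first part, the learner chooses $f_{2k-2}$ until the loss recorded in that part reaches $d$.
- In the second part, it chooses $b_k$ until the loss recorded in that part reaches $jd$.

The two parts record losses of at most $2d$ and $(j+1)d$, respectively. Let $K=\lceil n/2\rceil$, and let $\Lambda$ be the loss recorded in the first $K$ stages. Then $\mathbb ES_n\le2\,\mathbb E\Lambda$. Put $k_0=\min\{K,\lfloor d/\mathcal R^*\rfloor\}$, with $k_0=K$ if $\mathcal R^*=0$. We bound three contributions to $\Lambda$.

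*Stages up to $k_0$.* Let $T=\sum_{k\le k_0}\ell(f_{2k-2},z_{2k-1},z_{2k})$. Since $k_0\mathcal R^*\le d$, Lemma 5 and Theorem 1 give $\|T\|_2\le Cd$. These stages meet at most $1+T/d$ epochs, so their loss is at most $4d(1+T/d)^2$. This has expectation at most $Cd$.

*Later stages that use $b_k$.* Here $d/k\le\sqrt{d\mathcal R^*/k}$. By (8), their expected loss is at most $K\mathcal R^*+C\sqrt{dK\mathcal R^*}$.

*Later stages that use $f_{2k-2}$.* If $J$ epochs are completed, then $\Lambda\ge dJ^2/2$. So the loss in all first parts is at most $2d(J+1)\le2d+\sqrt{8d\Lambda}$.

Adding the three contributions and using Jensen's inequality, we get
$$
\mathbb E\Lambda\le K\mathcal R^*+C\sqrt{dK\mathcal R^*}+Cd+\sqrt{8d\,\mathbb E\Lambda}.
$$
Completing the square gives $\sqrt{\mathbb E\Lambda}\le\sqrt{K\mathcal R^*}+C\sqrt d$. The theorem follows because $2K\mathcal R^*\le n\mathcal R^*+1$. ∎

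## 5. Lower Bounds for Arbitrary Learners

We now show that Theorems 1 and 10 have the right order. The argument is the hypercube method of Assouad (1983), with two coordinates flipped at a time. It applies to randomized learners that output arbitrary ranking rules.

**Theorem 11.** *Suppose there are $2k$ distinct points $x_{b,e}$, $b\in\{1,\dots,k\}$, $e\in\{-1,+1\}$, with the following property. For each $\omega\in\{-1,+1\}^k$, some $f_\omega\in\mathcal F$ scores all the points $x_{b,\omega_b}$ strictly above all the points $x_{b,-\omega_b}$. Then the following hold for every learner and every $n$.*

*(a) Some separable distribution on these points has $\mathbb ES_n\ge\frac1{32}\min\{n,k/4\}$.*

*(b) If $0<\tau\le1/2$ and $k/(8\tau)\le n<\infty$, then some distribution with $\mathcal R^*\le\tau$ has $\mathbb ES_n-n\mathcal R^*\ge\frac1{46}\sqrt{kn\tau}$.*

**Proof.** Fix $\tau\in(0,1/2]$ and $\epsilon\in(0,1]$. Under $\mathcal D_\omega$, the instance is uniform on the $2k$ points, and $x_{b,e}$ is positive with probability $\eta(x_{b,e})=\tau(1+e\omega_b\epsilon)$. We average over a uniform $\omega$, so we may assume that the learner is deterministic.

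For a rule $h$ and an ordered pair $(x,x')$, let $p=\mathbb I[h(x,x')>0]+\frac12\mathbb I[h(x,x')=0]$. The expected loss on this pair is
$$\eta(x)(1-\eta(x'))-p\,(\eta(x)-\eta(x')).$$
Hence $f_\omega$ is optimal among all rules, and comparison with the zero rule gives $\mathcal R^*\le\tau$. The excess loss of $h$ on the pair is $2\tau\epsilon(1-p)$ if $\eta(x)>\eta(x')$, and it is $2\tau\epsilon p$ if $\eta(x)<\eta(x')$.

Fix $(x,x')$ and an $\omega$ for which $\eta(x)>\eta(x')$. Obtain $\omega'$ by flipping the one or two coordinates to which $x$ and $x'$ belong. This reverses the inequality, and it matches the sign vectors of the two kinds bijectively.

The Hellinger affinity of Bernoulli laws with means $\tau(1\pm\epsilon)$ is at least $1-2\tau\epsilon^2$. The flipped coordinates carry mass at most $2/k$. So $\mathcal D_\omega^t$ and $\mathcal D_{\omega'}^t$ have affinity at least $1-4t\tau\epsilon^2/k$, which is at least $1/2$ when $t\le k/(8\tau\epsilon^2)$. By Cauchy–Schwarz, $\sum\min\{P,Q\}\ge\frac12(\sum\sqrt{PQ})^2$ for any two distributions $P$ and $Q$. For such $t$, the value $p$ of the rule $h_t$ therefore satisfies
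$$
\mathbb E_\omega(1-p)+\mathbb E_{\omega'}\,p\ge1/8 .
$$
For each $\omega$, half of the ordered pairs have $\eta(x)\ne\eta(x')$. It follows that the excess risk of $h_t$, averaged over $\omega$, is at least $\tau\epsilon/16$. In all other rounds it is nonnegative. Hence, for some $\omega$,
$$
\sum_{t<n}\big(\mathbb E\mathcal R(h_t)-\mathcal R^*\big)\ge\frac{\tau\epsilon}{16}\min\Big\{n,\frac k{8\tau\epsilon^2}\Big\}.
$$
For (a), take $\tau=1/2$ and $\epsilon=1$. For (b), take $\epsilon^2=k/(8\tau n)$. ∎

The hypothesis of Theorem 11 holds on any $2k$ points shattered by the level sets. For linear functions it also holds with $k=d$, on the coordinate vectors and their negatives. Together with Theorems 1 and 10, this gives the minimax values.

**Corollary 12.** *If $\mathrm{vc}(\mathcal F)\ge2$, the minimax value of $\mathbb ES_\infty$ over separable distributions is $\Theta(\mathrm{vc}(\mathcal F))$. In particular, it is finite if and only if $\mathrm{vc}(\mathcal F)$ is finite. For linear functions in $\mathbb R^d$, $n\ge d$ and $0\le\tau\le1/2$,*
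$$
\inf_{\text{learners}}\ \sup_{\mathcal D:\ \mathcal R^*\le\tau}\big(\mathbb ES_n-n\mathcal R^*\big)=\Theta\big(d+\sqrt{dn\tau}\big).
$$

## 6. Application: Linear Ranking with a Margin

We return to the separable setting of (1). A distribution on $\mathbb R^d\times\{-1,+1\}$ is *$(R,\gamma)$-separable* if $\|x\|\le R$ almost surely and some unit vector $u$ satisfies $\langle u,x-x'\rangle\ge\gamma$ for almost every positive $x$ and negative $x'$. Put $B=4R^2/\gamma^2$. Call a learner *linear* if each $h_t$ is a linear scoring function.

**Theorem 13.** *Let $d\ge2$ and $B\ge1$. The minimax value of $\mathbb ES_\infty$ over $(R,\gamma)$-separable distributions is*
$$
\Theta(\min\{d,B\})\quad\text{for arbitrary learners},\qquad \Theta\big(d\ln(1+B/d)\big)\quad\text{for linear learners}.
$$

The proof uses two lemmas. The first is the lower bound for linear learners. Algorithm 2 places doubtful instances between the two classes. A linear function has no room to do this when all the negative mass sits at one point and the positive mass nearly surrounds it on one side.

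**Lemma 14.** *Let $k=\lfloor d/2\rfloor\ge1$. For every randomized linear learner and every $n\le\infty$, some $(R,\gamma)$-separable distribution has*
$$
\mathbb ES_n\ge\frac k{135}\ln\min\Big\{\frac nk,\ \frac1{16}\sqrt{\frac Bk}\Big\}.
$$

**Proof.** Let $\rho=4\sqrt{k/B}$. We may assume $\rho<1/4$ and $n>k$, since otherwise the bound is not positive. Choose $k$ orthogonal planes in $\mathbb R^d$ and independent uniform angles $\theta_1,\dots,\theta_k$. We average over $\theta$, so we may assume that the learner is deterministic.

With probability $1/2$, an example is the origin with a negative label. Otherwise it is positive, has norm $R$, and lies in a uniformly chosen plane $b$, at an angle uniform in the arc of half-length $\pi/2-\rho$ around $\theta_b$. Let $u$ be the unit vector whose component in plane $b$ has length $1/\sqrt k$ and angle $\theta_b$. Its margin is at least $R\sin\rho/\sqrt k\ge R\rho/(2\sqrt k)=\gamma$.

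Fix $t$ with $k\le t\le k/(4\rho)$, and put $\Delta=k/t\in[4\rho,1]$. Let $w_t$ be the learner's vector. Let $\hat\theta_b$ be the angle of its component in plane $b$, with $\hat\theta_b=0$ if that component vanishes. Let $\phi_b\in[0,\pi]$ be the angular distance between $\hat\theta_b$ and $\theta_b$.

Rotating $\theta_b$ by $\Delta$ changes the law of $t$ examples by at most
$$t\cdot\frac1{2k}\cdot\frac\Delta{\pi-2\rho}\le\frac14$$
in total variation. No estimate lies at distance less than $\Delta/2$ from both $\theta_b$ and $\theta_b+\Delta$. Since the prior is invariant under rotation, we get $2\,\mathbb P(\phi_b<\Delta/2)\le5/4$, that is, $\mathbb P(\phi_b\ge\Delta/2)\ge3/8$.

On this event, the part of the positive arc in plane $b$ where $\langle w_t,x\rangle\le0$ has length at least $\min\{\phi_b-\rho,\ \pi-2\rho\}\ge\Delta/4$. Its probability is therefore at least $\Delta/(8\pi k)$. Each of its points has loss at least $1/2$ against the origin, in either order, so it contributes at least $\Delta/(16\pi k)$ to the risk. Summing over the planes gives
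$$
\mathbb E\mathcal R(w_t)\ge\frac{3\Delta}{128\pi}\ge\frac k{135\,t}.
$$
The lemma follows by summing over the integers $t$ with $k\le t<\min\{n,k/(4\rho)\}$. ∎

In particular, if no margin is assumed, every linear learner has worst-case cumulative risk $\Omega(d\ln(n/d))$ on separable data, whereas Algorithm 2 has $O(d)$. The second lemma, proved in Appendix C, is the matching upper bound.

**Lemma 15.** *There is a linear learner with $\mathbb ES_\infty\le5d\ln(1+4B/d)$ on every $(R,\gamma)$-separable distribution.*

**Proof of Theorem 13.** For arbitrary learners, the upper bounds $O(d)$ and $O(B)$ follow from Theorem 1 and Lemma 15. For the lower bound, apply Theorem 11(a) with $k=\min\{d,\lfloor B\rfloor\}$ to the first $k$ coordinate vectors scaled by $\pm R$. In that construction, the vector $\omega/\sqrt k$ has margin $2R/\sqrt k\ge\gamma$.

For linear learners, the upper bound is Lemma 15. If $B/d\ge2^{16}$, Lemma 14 gives the lower bound $\frac{\lfloor d/2\rfloor}{540}\ln(B/d)$. Otherwise $d\ln(1+B/d)\le12\min\{d,B\}$, and the lower bound for arbitrary learners suffices. ∎

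## 7. Conclusion and Future Work

On separable i.i.d. data, bipartite ranking admits a finite total risk, and its optimal order is the VC dimension. A margin improves the worst case only when $R^2/\gamma^2$ is below the dimension. In the remaining range, linear learners pay an additional factor of order $\ln(1+R^2/(d\gamma^2))$.

These results are statistical. Algorithm 2 stores the whole stream and enumerates cells, and we have not optimized its constants. The main open question is whether total risk polynomial in $d$ can be achieved for linear ranking in polynomial time, or with a small buffer. A second question is whether the cumulative *excess* risk stays bounded when labels are flipped independently with a fixed probability. Finally, the learner of Theorem 10 sometimes outputs a general pairwise rule, and we do not know whether scoring functions suffice for the same bound.

## Appendix A. Proof of Lemma 5

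For $\xi\in[0,1]$ we have $e^{-\xi}\le1-\xi/2$ and $e^\xi\le1+2\xi$. Hence the conditional expectations of $e^{\mu_s/2-\xi_s}$ and of $e^{\xi_s-2\mu_s}$ given the past are at most one.

Let $Z$ be either $\sum_s(\mu_s/2-\xi_s)$ or $\sum_s(\xi_s-2\mu_s)$. Then $\mathbb Ee^Z\le1$, so $\mathbb P(Z>u)\le e^{-u}$, and $\|[Z]_+\|_p\le(p!)^{1/p}\le p$. Both inequalities now follow from the triangle inequality. ∎

## Appendix B. Proof of Lemma 7

Let $F$ be the distribution function of $f(x)$, and let $\zeta$ be uniform on $[0,1]$ and independent of $(x,y)$. For $v\in\mathbb R$, put
$$U(v)=F(v-)+\zeta\,(F(v)-F(v-)),$$
and write $U=U(f(x))$. Then $U$ is uniform on $[0,1]$. Ordering examples by $U$ amounts to ordering them by $f$ and breaking ties at random.

Let $p=\mathbb P(y=1)$, $q=1-p$ and $r=[-y(U-q)]_+$. With $(y',U')$ an independent copy of $(y,U)$,
$$
\begin{aligned}
\mathcal R(f)/2&=\mathbb P(y=1,\ y'=-1,\ U<U')\\
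&=\mathbb P(y=1,\ U<U')-\mathbb P(y=y'=1,\ U<U')\\
&=\mathbb E\big[\mathbb I[y=1](1-U)\big]-p^2/2\\
&=\mathbb E\big[\mathbb I[y=1](q-U)\big]+\mathbb E[U-q]_+=\mathbb Er .
\end{aligned}
$$
The last line uses $\mathbb E[U-q]_+=p^2/2$ and the identity $\mathbb I[y=1](q-U)+[U-q]_+=r$.

Fix $\epsilon>0$, and let $\chi(u)=\mathrm{sign}(u-q)\,\mathbb I[|u-q|>\epsilon]$. Define $\psi(v)$ to be a most likely value of $\chi(U(v))$ over $\zeta$. If $v<v'$, then $F(v)\le F(v'-)$, so every possible value of $U(v)$ is at most every possible value of $U(v')$. Since $\chi$ is nondecreasing, so is $\psi$. Thus $g_\epsilon=\psi\circ f$ belongs to $\mathcal G$.

A most likely value among three has probability at least $1/3$. So for every $x$ and every $c\in\{-1,0,1\}$,
$$\mathbb I[g_\epsilon(x)=c]\le3\,\mathbb P_\zeta(\chi(U)=c).$$
Taking $c=0$ and averaging gives $\mathrm{ab}(g_\epsilon)\le3\,\mathbb P(|U-q|\le\epsilon)\le6\epsilon$. Taking $c=-y$ gives $\mathrm{er}(g_\epsilon)\le3\,\mathbb P(r>\epsilon)$. ∎

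## Appendix C. Proof of Lemma 15

The learner predicts with the Bayes point (see Gilad-Bachrach et al., 2004), trained on disjoint pairs. Let $\nu_s$ denote the Gaussian measure $N(0,s^2I_d)$. The learner maintains a convex cone $Q$, initially $\mathbb R^d$, and outputs the mean $w$ of $\nu_1$ conditioned on $Q$.

After each pair $(z_{2k-1},z_{2k})$ with different labels, it forms $v=(x_+-x_-)/(2R)$ from the positive and the negative instance. If $\langle w,v\rangle\le0$, it replaces $Q$ by $Q\cap\{g:\langle g,v\rangle>0\}$. Every pair with positive loss causes an update, and each hypothesis is used for two rounds. So $\mathbb ES_\infty$ is at most twice the expected number of updates.

Suppose there have been $M$ updates, with vectors $v_1,\dots,v_M$. Under a log-concave distribution, every closed halfspace that contains the mean has probability at least $1/e$ (Lovász and Vempala, 2007). Hence
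$$
\nu_1(Q)\le(1-1/e)^M. \tag{9}
$$

For a lower bound on $\nu_1(Q)$, let $u'=2Ru/\gamma$. Then $\|u'\|^2=B$, and almost surely $\langle u',v_j\rangle\ge1$ and $\|v_j\|\le1$ for all $j$. So $Q$ contains $u'+K$, where
$$K=\{g:|\langle g,v_j\rangle|<1\text{ for all }j\}.$$
The inequality of Šidák (1967) states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. It gives $\nu_{1/2}(K)\ge0.95^M$.

Put $a=4B/d$ and $s=\frac12\sqrt{1+a}\ge\frac12$. Comparing densities gives $\nu_s(K)\ge(2s)^{-d}\nu_{1/2}(K)$. Since $K$ is symmetric,
$$
\nu_s(u'+K)=e^{-B/(2s^2)}\int_K\cosh\big(\langle g,u'\rangle/s^2\big)\,d\nu_s(g)\ge e^{-B/(2s^2)}\nu_s(K).
$$
Also $B/(2s^2)=\frac d2\cdot\frac a{1+a}\le\frac d2\ln(1+a)$. Because $Q$ is a cone, these bounds give
$$
\nu_1(Q)=\nu_s(Q)\ge(1+a)^{-d}\,0.95^M .
$$
Comparing with (9) and using $\ln\big(0.95/(1-1/e)\big)>0.4$, we obtain $M\le2.5\,d\ln(1+4B/d)$. ∎
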